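\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\bk}{{\bm{k}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\stage}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{Optimal Size--Depth Trade-offs for Dynamic Programming:\\
From Threshold Labeling to Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Threshold methods for ordinal regression finish by assigning $K$ ordered labels to $N$ sorted scores.
Dynamic programming (DP) finds the best assignment for every task loss,
and for convex losses this can be done in parallel with no extra work.
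This study determines, up to polylogarithmic factors,
the price of parallelizing such a DP in two circuit models.
For threshold labeling with the zero-one loss, we show that the optimal product of
size and depth of a min-plus program is $NK^2$.
For labeling with losses on consecutive labels, the problem solved by the Viterbi algorithm,
we obtain the whole size--depth trade-off for circuits with arbitrary monotone real gates,
even if randomization and any approximation factor are allowed.
As a consequence, the transitive closure bottleneck of parallel computing
holds unconditionally for monotone circuits.
Reachability in a directed acyclic graph with $n$ edges has monotone circuits of size $O(n)$,
but on some graphs every monotone circuit of depth $n^{\delta}$ needs size $n^{3-\varepsilon}$,
where $\varepsilon>0$ is arbitrary and $\delta=\delta(\varepsilon)>0$.
The exponent 3 is best possible.
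\end{abstract}

\section{Introduction}
\label{sec:Introduction}
\emph{Ordinal regression} is the prediction of a label from $K$ ordered classes.
\emph{Threshold methods} \citep{mccullagh1980,lin2006} learn a real-valued score,
called a \emph{one-dimensional transformation} (\emph{1DT}), and cut its range into $K$ intervals.
\citet{yamasaki2023} proposed to choose the cuts that minimize the empirical task risk,
which a \emph{dynamic programming} (\emph{DP}) algorithm finds in $O(NK)$ operations
for $N$ distinct 1DT values.
\citet{yamasaki2024} regarded that algorithm as ill suited to parallel processing.
They gave a parallel algorithm with the same operation count,
\emph{independent optimization} (\emph{IO}), and proved it correct for convex task losses.
Their work leaves the basic question unanswered:
without such special structure, can a DP be parallelized without doing much more work?

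This question is much older than its ordinal regression instance.
The usual way to parallelize the algorithm of \citet{viterbi1967} replaces
matrix--vector products with matrix--matrix products \citep{fettweis1989},
and the added work can outweigh the gain \citep{cao2026}.
Even directed reachability, which takes linear time sequentially,
has no known algorithm with nearly linear work and polylogarithmic depth.
This obstacle is called the \emph{transitive closure bottleneck} \citep{karp1990},
and many algorithms trade work against depth to mitigate it
\citep{ullman1991,spencer1997,jambulapati2019,hair2026}.

The closest earlier lower bound that we know is due to \citet{snir1991}.
For a product of $N$ dense $K\times K$ matrices with a vector on each side,
he showed that monotone \emph{arithmetic} circuits of depth $o(N)$ need size $\Omega(NK^3)$.
This is at most $n^{3/2}$ in the input size $n$,
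and it concerns circuits that produce the exact polynomial,
so it does not cover Boolean or approximate computation.
For monotone \emph{Boolean} circuits, \citet{karchmer1990} proved that reachability
needs depth $\Omega(\log^2n)$, and \citet{paterson1975} proved that all entries of
a matrix product need cubic size.
Neither result says that a shallow circuit for one source and one sink must be large.
Strong monotone size--depth trade-offs are known for specially constructed functions
\citep{derezende2025,goos2025}, but to our knowledge not for reachability.

We prove two trade-offs, each tight up to polylogarithmic factors.
The first (Theorem~\ref{thm:Threshold}) concerns a model that contains both the DP and IO algorithms.
In it, threshold labeling with the zero-one loss requires size times depth about $NK^2$,
so the efficiency of the IO algorithm cannot be extended to all losses.
The second (Theorem~\ref{thm:Main}) is our main result.
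It settles the trade-off for the Viterbi problem in a model that allows
\emph{every} monotone binary operation on real numbers, as well as randomization and approximation.
It raises the exponent $3/2$ above to the optimal value 3,
and it proves the transitive closure bottleneck for monotone circuits.
It also shows that the cubic overhead in the depth reduction of \citet{valiant1983}
is unavoidable if monotonicity is to be preserved.
These are unconditional results about circuits with restricted gates;
they are not lower bounds for general parallel machines.

Section~\ref{sec:Preparation} formulates the problems and the models,
and Section~\ref{sec:Existing} recalls the existing algorithms.
Sections~\ref{sec:Threshold} and \ref{sec:Main} prove the two lower bounds
and can be read independently.
Section~\ref{sec:Consequences} derives the consequences for reachability,
and Section~\ref{sec:Conclusion} concludes.
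Appendix~\ref{sec:Matching} gives the construction that matches Theorem~\ref{thm:Threshold}.

\section{Preparation}
\label{sec:Preparation}
\subsection{Formulation of Threshold Labeling}
Write $[K]:=\{1,\ldots,K\}$.
Suppose that a learned 1DT takes $N$ distinct values on the training data,
and that $n_{j,l}$ observations have the $j$-th smallest value and the label $l$.
A task loss $\ell:[K]^2\to[0,\infty)$ gives the \emph{loss matrix}
$M_{j,k}=\sum_l n_{j,l}\,\ell(k,l)$.
For the zero-one loss, $M_{j,k}=\sum_{l\ne k}n_{j,l}$.
Thresholds correspond to the set $F$ of non-decreasing maps $f:[N]\to[K]$.
We identify $f$ with the $N\times K$ zero-one matrix whose ones are at $(j,f(j))$.
The smallest total loss is then
\begin{equation}
\label{eq:Threshold}
  \min_{f\in F}\sum_{j=1}^N M_{j,f(j)}=\min_{f\in F}\,\langle f,M\rangle .
\end{equation}

\subsection{Formulation of Chain Labeling}
In \emph{chain labeling with memory $\mu\ge1$}, a loss may depend on $\mu+1$ consecutive labels:
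\begin{equation}
\label{eq:Chain}
  \OPT(M):=\min_{\bk\in[K]^{N+\mu}}\sum_{i=1}^N M_i(k_i,\ldots,k_{i+\mu}).
\end{equation}
This is the decoding problem for hidden Markov models of order $\mu$.
Problem~\eqref{eq:Threshold} is a special case with $\mu=1$,
in which decreasing pairs of labels are heavily penalized.

Problem~\eqref{eq:Chain} is a shortest path problem in a layered graph, the \emph{trellis}.
Its layers are numbered $0,\ldots,N$, and each is a copy of $[K]^\mu$.
A labeling $\bk$ is the path that visits $(k_{i+1},\ldots,k_{i+\mu})$ in layer $i$.
Its $i$-th edge, from layer $i-1$ to layer $i$, has the loss $M_i(k_i,\ldots,k_{i+\mu})$.
The input consists of the losses $M_e$ of the $NK^{\mu+1}$ edges $e$.

\subsection{Models of Computation}
\label{sec:Models}
A circuit is a directed acyclic graph (DAG) whose nodes are \emph{inputs} and \emph{gates},
with one output node $\out$.
Each gate has two predecessors, called its children.
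The \emph{size} is the number of gates and measures work.
The \emph{depth} is the largest number of gates on a path and measures parallel time.
We write $g(M)$ for the value of a node $g$ on the input $M$.

In a \emph{min-plus program}, the gates are $\min$ and $+$,
and each input is any linear form in $M$ with integer coefficients.
This is the standard model of pure DP \citep{jerrum1982,jukna2023},
strengthened by free linear preprocessing that may include subtraction.

In a \emph{monotone circuit}, the inputs are variables $M_e$ or real constants,
and each gate applies its own function $\varphi:\bbR^2\to\bbR$
that is non-decreasing in both arguments \citep{pudlak1997}.
Examples are AND, OR, $\min$, $\max$, sums with non-negative weights,
products of non-negative numbers, soft minima, and thresholds.
The circuit \emph{decides feasibility} if, whenever all $M_e\in\{0,1\}$,
\[
  \out(M)\le0\iff\OPT(M)=0 .
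\]
A circuit that computes $\OPT$, or approximates it within any finite factor, decides feasibility.
A \emph{randomized} circuit of size $S$ and depth $D$ is a distribution over circuits
within these bounds that is correct with probability at least $2/3$ on each input.

\section{Existing Algorithms}
\label{sec:Existing}
For \eqref{eq:Threshold}, the DP algorithm of \citet{lin2006} evaluates
$L_{j,k}=M_{j,k}+\min_{l\le k}L_{j-1,l}$.
It is a min-plus program of size $O(NK)$ and depth $O(N+K)$.
For a loss that is convex in its first argument,
the results of \citet{yamasaki2024} show that \eqref{eq:Threshold} equals
\[
  \sum_{j=1}^N M_{j,K}+\sum_{k=1}^{K-1}\ \min_{0\le j\le N}\ \sum_{i=1}^{j}(M_{i,k}-M_{i,k+1}).
\]
The IO algorithm is thus a min-plus program of size $O(NK)$ and depth $O(\log(NK))$.
Both algorithms recover the thresholds from the minimizers.

For \eqref{eq:Chain} with fixed $\mu$, the Viterbi algorithm has size $O(NK^{\mu+1})$
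and depth $O(N\log K)$.
To reduce the depth, one cuts the trellis into segments of $L$ layers
and runs that algorithm from each of the $K^\mu$ initial vertices of each segment.
This yields a $K^\mu\times K^\mu$ distance matrix per segment,
in total size $O(NK^{2\mu+1})$ and depth $O(L\log K)$.
Applying these matrices to a vector one after another takes size $O(NK^{2\mu}/L)$
and depth $O((N/L)\log K)$.
Multiplying them along a balanced tree instead takes size $O(NK^{3\mu}/L)$
and depth $O(\log N\log K)$.
Table~\ref{tab:Regimes} lists the resulting bounds.

\begin{table}[ht]
\centering
\caption{Size sufficient for chain labeling in depth $D$, with logarithmic factors omitted
from size and depth. Theorem~\ref{thm:Main} shows that the last two rows are optimal
for monotone circuits; the first row is the input size.}
\label{tab:Regimes}
\smallskip
\begin{tabular}{lll}
\toprule
Depth & Method & Size\\
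\midrule
$D\gtrsim N$ & Viterbi algorithm & $NK^{\mu+1}$\\
$\sqrt N\lesssim D\lesssim N$ & segments with $L\approx\sqrt N$, applied in turn & $NK^{2\mu+1}$\\
$1\lesssim D\lesssim\sqrt N$ & segments with $L\approx D$, multiplied in a tree & $NK^{2\mu+1}+NK^{3\mu}/D$\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower Bound for Threshold Labeling}
\label{sec:Threshold}
We first show that nothing like the IO algorithm exists for the zero-one loss.
The proof counts gates in derivation trees, as in \citet{jerrum1982} and \citet{snir1991}.
We weight the gates so that every shallow tree has large total weight,
and we use a random labeling that is unpredictable at all length scales.
The hard data sets have tied 1DT values, which the formulation permits.

\begin{theorem}
\label{thm:Threshold}
Let $N\ge K\ge8$.
If a min-plus program of size $S$ and depth $D$ computes \eqref{eq:Threshold}
for the zero-one loss on all data sets with $N$ distinct 1DT values, then
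\[
  S\cdot D=\Omega\bigl(NK^2/\log^2K\bigr).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:Threshold}]
The proof has four parts.

\stage{1. The program produces all labelings.}
Let $\one$ be the all-ones matrix.
At each min gate whose children have different values at $\one$,
delete the wire from the larger one.
Associate a set $A_g$ of integer matrices with each node $g$.
For an input it contains only the coefficient matrix.
For a sum gate it is the set of pairwise sums $A_{g_1}+A_{g_2}$,
and for a min gate it is the union of the sets of the remaining children.
By induction, for each integer matrix $E$ and all large integers $t$,
\[
  g(t\one+E)=t\,g(\one)+\min_{a\in A_g}\langle a,E\rangle .
\]
The counts $n_{j,l}=t+\sum_kE_{j,k}-(K-1)E_{j,l}$ are positive for large $t$,
and their zero-one loss matrix is $(K-1)(t\one+E)$.
The program is positively homogeneous and correct on these matrices.
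Hence $\min_{a\in A_\out}\langle a,E\rangle=\min_{f\in F}\langle f,E\rangle$
for all integer $E$, so $A_\out$ and $F$ have the same convex hull.
Since $F$ consists of zero-one matrices, its elements are both the vertices
and the only integer points of that hull.
Therefore $A_\out=F$.

For each $f\in F$, fix a \emph{derivation tree} with root $(\out,f)$.
If $g$ is a sum gate, a tree node $(g,a)$ has children $(g_1,a_1)$ and $(g_2,a_2)$
with $a_i\in A_{g_i}$ and $a=a_1+a_2$.
If $g$ is a min gate, it has one child $(g',a)$,
where $g'$ is a remaining child of $g$ with $a\in A_{g'}$.
We ignore nodes of the program that occur in no tree.
Put $C_g:=\{z: z+A_g\subseteq F\}$.
By induction from the root, $f-a\in C_g$ at every node $(g,a)$ of the tree of $f$.

\stage{2. Steps and pinned rows.}
Let $J_g$ be the set of rows in which some two elements of $A_g$ differ.
Thus $J_\out=[N]$, and $J_g=\emptyset$ for inputs.
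All elements of $C_g$ agree on the rows in $J_g$.
Indeed, if $a,a'\in A_g$ differ in row $j$ and $z\in C_g$,
then the $j$-th rows of $z+a$ and $z+a'$ are distinct unit vectors.
They are determined by their difference, which does not involve $z$.
For a sum gate and $z\in C_g$ we have $z+A_{g_2}\subseteq C_{g_1}$,
so $J_g$ is the \emph{disjoint} union of $J_{g_1}$ and $J_{g_2}$.

A \emph{step} is either a sum gate $g$, for which we set $(J',J''):=(J_{g_1},J_{g_2})$,
or a remaining wire from $g'$ to a min gate $g$,
for which we set $(J',J''):=(J_{g'},J_g\setminus J_{g'})$.
There are at most $2S$ steps.
A step with $J_g\ne\emptyset$ occurs at most once in a tree,
because the program is acyclic and unrelated tree nodes have disjoint row sets.
Call a row $j<N$ \emph{pinned} by a step if there is a label $\kappa$ such that
\[
  f(j)\le\kappa\le f(j+1)\quad\text{for every $f$ whose tree uses the step.}
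\]
The following rows $j<N$ are pinned.
\begin{itemize}
\item[(i)] \emph{Those for which $J'$ or $J''$ contains exactly one of $j,j+1$.}
In this case some node $h$ of the step (the gate or a child that it uses)
has exactly one of $j,j+1$ in $J_h$.
For $f=a+z$ with $a\in A_h$ and $z\in C_h$, one of the labels $f(j),f(j+1)$
depends only on $a$ and the other only on $z$.
All pairs $(a,z)$ give elements of $F$, so the largest possible $f(j)$ serves as $\kappa$.
\item[(ii)] \emph{For a min step, those in $J''$.}
Here $f\in A_{g'}+C_g$, and neither summand varies on $J''$.
\end{itemize}

\stage{3. Every tree has large weight.}
Let $m:=\lfloor K/2\rfloor-1\ge K/4$.
The rows contain at least $N/K$ disjoint blocks of $m+1$ consecutive rows.
Fix one block and number its rows $1,\ldots,m+1$.
For a step put $X:=J'\cap[m]$ and $Y:=J''\cap[m]$.
Call the step \emph{outer} if $X\cup Y$ contains $1$ or $m$, and \emph{inner} otherwise.
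Its weight $w$ is the sum of two terms:
$2|X||Y|$ if it is inner, and $|Y|^2$ if it is a min step.

By induction, a subtree rooted at $(g,a)$ with $1,m\notin J_g$
has total weight $|J_g\cap[m]|^2$.
The outer steps of a tree lie on two paths from the root, so there are at most $2D$ of them.
The sets $Y$ of the outer min steps and the sets $J_g\cap[m]$ of the maximal subtrees
just described partition $[m]$ into at most $4D$ parts.
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:Weight}
  \text{the total weight of every derivation tree is at least } m^2/(4D).
\end{equation}

We claim that a step with $w>0$ pins rows $a\le b\le c$ in $[m]$ with
\begin{equation}
\label{eq:Triple}
  (b-a+1)(c-b+1)\ge w/12 .
\end{equation}
For a min step with $Y\ne\emptyset$, the minimum, a median, and the maximum of $Y$
are pinned by (ii) and give a product of at least $|Y|^2/4$.
For an inner step with $X,Y\ne\emptyset$, take medians $x$ of $X$ and $y$ of $Y$.
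By symmetry assume $x<y$.
Let $a:=\min X-1$ and $c:=\max Y$, and choose $b\in[x,y)$ with $b\in X$ and $b+1\notin X$.
These rows are pinned by (i), and $b-a\ge|X|/2$ and $c-b\ge|Y|/2$.
The better of the available triples satisfies \eqref{eq:Triple}.

\stage{4. Heavy steps are rarely used.}
Let $\Lambda:=\lceil\log_2K\rceil$, and let $I$ range over the dyadic integer intervals
$(t2^q,(t+1)2^q]$ with $t\ge0$ and $0\le q<\Lambda$.
Take independent random variables $U$, uniform on $[2,K/2)$, and $U_I$, uniform on $[0,1]$.
Define
\[
  \xi(i):=U+\frac1\Lambda\sum_I U_I\,\bigl|I\cap[i]\bigr| .
\]
Let $f(i):=\lfloor\xi(i)\rfloor$ in the block, $f:=1$ before it, and $f:=K$ after it.
Each increment of $\xi$ lies in $[0,1]$.
Thus $f\in F$, its labels in the block lie in $\{2,\ldots,K-1\}$,
and consecutive labels in the block differ by at most one.

If the tree of $f$ uses a step with the triple \eqref{eq:Triple},
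then each of $\xi(a),\xi(b),\xi(c)$ lies in a prescribed interval of length 2.
Hence $\xi(b)-\xi(a)$ and $\xi(c)-\xi(b)$ lie in prescribed intervals of length 4.
If $a<b$, then $(a,b]$ contains a dyadic interval $I$ with $|I|\ge(b-a+1)/4$.
The variable $U_I$ has the coefficient $|I|/\Lambda$ in $\xi(b)-\xi(a)$
and does not appear in $\xi(c)-\xi(b)$.
The analogous statement holds for $(b,c]$, and $U$ appears in neither difference.
Conditioning on all other variables, we find that the step is used with probability at most
\[
  \frac{8}{K}\cdot\frac{16\Lambda}{b-a+1}\cdot\frac{16\Lambda}{c-b+1}
  =O\Bigl(\frac{\Lambda^2}{Kw}\Bigr).
\]
This also holds if $a=b$ or $b=c$, since the corresponding factor then exceeds one.
Taking the expectation in \eqref{eq:Weight} shows that $\Omega(K^3/(D\Lambda^2))$ steps
have positive weight and are used with positive probability.

Each such step pins a row $j\in[m]$ with $2\le\kappa\le K-1$.
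A labeling drawn for any other block has $f(j)=f(j+1)\in\{1,K\}$ and cannot use that step.
The steps counted for different blocks are therefore distinct,
and $2S=\Omega\bigl((N/K)\cdot K^3/(D\Lambda^2)\bigr)$.
\end{proof}

Appendix~\ref{sec:Matching} attains this bound, up to logarithmic factors,
from polylogarithmic depth up to depth about $K$, where the size reaches $O(NK)$.
The restriction on the model matters here.
With data-dependent branching, shortest paths in a grid can be found
with nearly linear work and polylogarithmic depth \citep{apostolico1990}.
Theorem~\ref{thm:Threshold} shows that no rearrangement of sums and minima can match that.

\section{Lower Bound for Chain Labeling}
\label{sec:Main}
A general monotone circuit has no derivation trees, so a different argument is needed.
We test the circuit on paths and on cuts, following \citet{karchmer1990},
and simplify its gates with sunflowers, following \citet{razborov1985}.
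This leaves each gate with information about only a few vertices.
Along a typical path, the circuit then becomes a procedure that must locate a hidden threshold
while remembering only a few layers.
Passing from a circuit to such a procedure is the idea of
lifting theorems \citep{garg2018,lovett2022}.
We carry it out directly, in a form that counts the expensive gates on each path
and handles the overlap between neighboring vertices of the trellis.
These two features give the exact dependence on $N$ and $K$.

A \emph{sunflower} is a family of distinct sets whose pairwise intersections
all equal one set, its \emph{core}.
The only external result that we use is that a family of more than $j!\,(p-1)^j$
distinct $j$-element sets contains a sunflower with $p$ members \citep{erdos1960}.

\begin{theorem}
\label{thm:Main}
For all integers $\mu,\alpha\ge1$, there are constants $c_0,C_0>0$ such that the following holds
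for all sufficiently large $K$ and all $N\le K^\alpha$.
Suppose that a monotone circuit, possibly randomized, of size $S$ and depth at most $D$,
where $D\ge1$, decides feasibility of chain labeling with memory $\mu$. Then
\begin{align}
  S&\ge\frac{NK^{2\mu+1}}{(\log K)^{C_0}}&&\text{if }D\le c_0N,\label{eq:First}\\
  S&\ge\frac{NK^{3\mu}}{D\,(\log K)^{C_0}}&&\text{if }D\le c_0\sqrt N.\label{eq:Second}
\end{align}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
Implicit constants depend only on $\mu$ and $\alpha$.
We may assume $S\le K^{\alpha+3\mu}$, since otherwise both bounds hold.
Put $W:=\alpha+2\mu+1$.

\stage{1. Test inputs.}
For a path $\bk$, let $M^{\bk}$ have loss 0 on the edges of $\bk$ and loss 1 elsewhere.
Then $\OPT(M^{\bk})=0$.
A \emph{coloring} $\chi$ assigns 0 or 1 to every vertex in the \emph{inner} layers $1,\ldots,N-1$.
Layer $0$ always has color 0, and layer $N$ always has color 1.
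Let $M^\chi$ have loss 1 on the edges that go from color 0 to color 1, and loss 0 elsewhere.
Every path has such an edge, so $\OPT(M^\chi)\ge1$.
We draw $\bk$ and $\chi$ uniformly.

The median of a constant number of independent copies of a randomized circuit
errs with probability at most $2^{-W-2}$ on each input,
and the median can be computed with $\min$ and $\max$ gates.
By averaging, some fixed circuit satisfies
\begin{equation}
\label{eq:Error}
  \Pr_{\bk}[\out(M^{\bk})>0]+\Pr_\chi[\out(M^\chi)\le0]\le2^{-W-1}.
\end{equation}
This changes $S$ and $D$ by constant factors, and we keep their names.

\stage{2. A short table for each node.}
A \emph{pattern} is a coloring of at most $W$ inner vertices,
viewed as a set of (vertex, color) pairs.
A \emph{table} $T$ is a set of patterns that includes the empty pattern,
with a real value attached to each.
Whenever a construction yields a pattern more than once, we keep its smallest value.
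For a partial or total coloring $\psi$, let $T(\psi)$ be the smallest value
of a pattern of $T$ that is contained in $\psi$.

Let $p:=\lceil C_1\log K\rceil$ for a large constant $C_1$, and let $\Gamma:=W!\,p^W$.
We build a table $T_g$ with at most $\Gamma$ patterns for each node $g$.
A constant gets the empty pattern with that constant as its value.
The variable of an edge from $u$ to $v$ gets the empty pattern with value 1,
the pattern $\{(u,1)\}$ with value 0 if $u$ is inner,
and the pattern $\{(v,0)\}$ with value 0 if $v$ is inner.
For a gate $g=\varphi(g_1,g_2)$ we do the following.
\begin{itemize}
\item \emph{Combine.}
For all $\rho_1\in T_{g_1}$ and $\rho_2\in T_{g_2}$, with values $t_1$ and $t_2$,
such that $\rho_1\cup\rho_2$ is a pattern,
include $\rho_1\cup\rho_2$ with the value $\varphi(t_1,t_2)$.
\item \emph{Shrink.}
While some $p$ patterns of equal size form a sunflower,
take a member with the largest value and replace it with the core, keeping that value.
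\end{itemize}
Each replacement reduces the sum of the pattern sizes,
so there are at most $W\Gamma^2$ replacements per gate.
At the end, at most $\sum_{j=0}^Wj!\,(p-1)^j\le\Gamma$ patterns remain.

A replacement never increases $T(\psi)$.
It can decrease $T(\psi)$ only if $\psi$ contains the core but none of the $p$ members,
because the value of every member is at most the value given to the core.
Call a coloring $\chi$ \emph{bad} if, for some replacement at some gate,
it contains the core but none of the members.
The $p$ petals (members minus the core) are disjoint sets of pairs,
so each vertex occurs in at most two of them.
Each petal thus shares vertices with at most $W$ others,
and at least $p/(W+1)$ petals are pairwise vertex-disjoint.
These are contained in $\chi$ independently, each with probability at least $2^{-W}$.
For $C_1$ and $K$ large, it follows that
\begin{equation}
\label{eq:Bad}
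  \Pr[\chi\text{ is bad}]\le SW\Gamma^2\exp\Bigl(-\frac{p}{2^W(W+1)}\Bigr)\le2^{-W-2}.
\end{equation}

If $\chi$ is not bad, then $T_g(\chi)\ge g(M^\chi)$ for all $g$.
Inputs satisfy this with equality.
At a gate, every combined pattern contained in $\chi$ has a value of at least
$\varphi(T_{g_1}(\chi),T_{g_2}(\chi))\ge g(M^\chi)$,
and the replacements do not change $T_g(\chi)$.

Any pattern is contained in $\chi$ with probability at least $2^{-W}$.
By \eqref{eq:Error} and \eqref{eq:Bad}, it is therefore contained in some $\chi$
that is not bad and has $\out(M^\chi)>0$.
Consequently,
\begin{equation}
\label{eq:Root}
  \text{all values in $T_\out$ are positive.}
\end{equation}

\stage{3. A typical path.}
For a path $\bk$, let $P_g$ be the set of layers $i$ such that
the vertex of $\bk$ in layer $i$ occurs in some pattern of $T_g$.
For a gate put $Q_g:=P_{g_1}\cup P_{g_2}$; by construction $P_g\subseteq Q_g$.
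The tables of its two children mention at most $2W\Gamma$ vertices,
and these do not depend on $\bk$.
Given vertices in layers $i_1<\cdots<i_s$ specify
$\mu+\sum_{t<s}\min(\mu,i_{t+1}-i_t)$ coordinates of $\bk$. Hence
\begin{equation}
\label{eq:Visit}
  \Pr[\bk\text{ visits all of them}]\le K^{-\mu-\sum_{t<s}\min(\mu,\,i_{t+1}-i_t)} .
\end{equation}
In particular, the probability that some gate has $|Q_g|>W$ is at most
$S(2W\Gamma)^{W+1}K^{-\mu-W}$, which tends to zero by the choice of $W$.

Fix $r\in\{1,\mu\}$.
Call a gate \emph{wide} if $Q_g$ contains layers $a<b<c$ with
\[
  b-a\ge r,\qquad c-b\ge r,\qquad c-a\ge2\mu .
\]
One of the two gaps is then at least $\mu$, and the other is at least $r$.
By \eqref{eq:Visit}, a given gate is wide with probability at most $(2W\Gamma)^3K^{-2\mu-r}$.
By Markov's inequality and \eqref{eq:Error}, we can fix a path $\bk$ such that
$\out(M^{\bk})\le0$, all gates have $|Q_g|\le W$, and the number $H$ of wide gates satisfies
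\begin{equation}
\label{eq:Few}
  H\le4S(2W\Gamma)^3K^{-2\mu-r}.
\end{equation}

\stage{4. The circuit locates a threshold.}
For $\tau\in[N]$, let $\psi^\tau$ color only the inner vertices of $\bk$,
with color 0 in the layers $i<\tau$ and color 1 in the layers $i\ge\tau$.
Define
\[
  Z_g:=\{\tau\in[N]:T_g(\psi^\tau)>g(M^{\bk})\}.
\]
These sets have four properties.
\begin{itemize}
\item[(a)] $Z_\out=[N]$. This follows from \eqref{eq:Root}.
\item[(b)] $|Z_g|\le1$ for every input $g$.
Indeed, $Z_g=\{i\}$ for the $i$-th edge of $\bk$,
and $Z_g$ is empty for all other edges and for constants.
\item[(c)] If $P_g$ has no element in the open interval $(l,h)$,
then $Z_g$ contains all or none of the thresholds in $(l,h]$.
Indeed, their colorings differ only in the layers in $(l,h)$.
\item[(d)] $Z_g\subseteq Z_{g_1}\cup Z_{g_2}$ for every gate $g=\varphi(g_1,g_2)$.
\end{itemize}
To see (d), take patterns that attain $T_{g_1}(\psi^\tau)$ and $T_{g_2}(\psi^\tau)$.
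Their union is contained in $\psi^\tau$ and has at most $|Q_g|\le W$ elements,
so it was included when the tables were combined.
Replacements never increase $T_g(\psi^\tau)$.
For $\tau\notin Z_{g_1}\cup Z_{g_2}$, we therefore have
\[
  T_g(\psi^\tau)\le\varphi\bigl(T_{g_1}(\psi^\tau),T_{g_2}(\psi^\tau)\bigr)
  \le\varphi\bigl(g_1(M^{\bk}),g_2(M^{\bk})\bigr)=g(M^{\bk}).
\]

\stage{5. Locating it quickly requires many wide gates.}
Put $\lambda:=2\mu+2(r-1)D$. We claim that
\begin{equation}
\label{eq:Many}
  WH>\lfloor N/\lambda\rfloor-(W+1)(2D+1).
\end{equation}
Consider the blocks $[(t-1)\lambda,t\lambda]$ for $1\le t\le\lfloor N/\lambda\rfloor$.
Call a block \emph{clean} if its interior avoids $Q_g$ for every wide gate $g$.
At most $WH$ blocks are not clean.
If \eqref{eq:Many} fails, there are at least $(W+1)(2D+1)$ clean blocks.

We then walk from the output to an input.
At the current node $g$ we keep an interval $[l,h]$ inside a clean block such that
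\begin{equation}
\label{eq:Invariant}
  (l,h]\subseteq Z_g,\qquad P_g\cap(l,h)=\emptyset,\qquad h-l\ge\lambda-2(r-1)s,
\end{equation}
where $s\le D$ is the number of moves made so far.
In particular $h-l\ge2\mu$ throughout.
Among the middle $W+1$ clean blocks, one has an interior that avoids $P_\out$.
We start with that block, and \eqref{eq:Invariant} holds by (a).
At a gate $g$ we choose a new interval $[l',h']$ with $(l',h']\subseteq Z_g$
and $Q_g\cap(l',h')=\emptyset$, by the first rule that applies.
\begin{itemize}
\item \emph{$P_g$ has no element $\ge h$.}
By (c), $Z_g$ contains all of $(l,N]$.
Among the next $W+1$ clean blocks to the right, take one whose interior avoids $Q_g$.
\item \emph{$P_g$ has no element $\le l$.}
By (c), $Z_g$ contains all of $(0,h]$. Move to the left in the same way.
\item \emph{$g$ is wide.}
Keep the interval. Its interior avoids $Q_g$ because the block is clean.
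\item \emph{Otherwise,} $Q_g\supseteq P_g$ has elements $a\le l$ and $c\ge h$, and $g$ is not wide.
Since $c-a\ge2\mu$, the set $Q_g$ has no element in $[l+r,h-r]$.
Take $[l',h']:=[l+r-1,h-r+1]$.
\end{itemize}
We start with at least $(W+1)D$ clean blocks on each side,
and each move advances by at most $W+1$ of them, so the required blocks always exist.
By (d), some child $g'$ has $h'\in Z_{g'}$.
Since $P_{g'}\subseteq Q_g$, property (c) gives $(l',h']\subseteq Z_{g'}$.
We move to $g'$, where \eqref{eq:Invariant} holds again.
After at most $D$ moves we reach an input $g$ with $|Z_g|\ge2\mu\ge2$, which contradicts (b).
This proves \eqref{eq:Many}.

\stage{6. The two bounds.}
For $r=1$ we have $\lambda=2\mu$, and for $r=\mu$ we have $\lambda\le4\mu D$.
Take $r=1$ under the condition of \eqref{eq:First}, and $r=\mu$ under that of \eqref{eq:Second}.
In both cases, the right-hand side of \eqref{eq:Many} is at least $N/(2\lambda)$
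if $c_0$ is small enough.
Together with \eqref{eq:Few}, this gives
\[
  S\ge\frac{NK^{2\mu+r}}{8W\lambda\,(2W\Gamma)^3}.
\]
Since $\Gamma=O((\log K)^W)$, both bounds follow with $C_0=3W+1$.
\end{proof}

The proof also explains the two transitions in Table~\ref{tab:Regimes}.
A procedure that remembers one place on the path can only push the threshold toward an end,
which takes about $N$ moves.
With two places it can confine the threshold to a segment and scan that segment,
which takes about $\sqrt N$ moves.
To be faster it must bisect, and this involves three distant vertices at the cost $K^{3\mu}$.

\section{Consequences for Reachability}
\label{sec:Consequences}
Fix a DAG with a source and a sink.
Its \emph{reachability function} has one Boolean variable per edge
and asks whether the edges set to 1 contain a path from the source to the sink.
A monotone circuit computes it if the output is at least 1 exactly when such a path exists.
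For a DAG with $n$ edges, evaluation in topological order gives
a monotone Boolean circuit of size $O(n)$.
Repeated squaring gives one of size $O(n^3\log n)$ and depth $O(\log^2n)$.

\begin{corollary}
\label{cor:Reach}
For every $\varepsilon\in(0,1)$, there is $\delta>0$ such that
each of the first two statements holds for some infinite family of DAGs,
where $n$ is the number of edges.
\begin{itemize}
\item[(i)] Every monotone circuit for reachability of depth at most $n^\delta$
has size at least $n^{3-\varepsilon}$.
\item[(ii)] Every monotone circuit for reachability of depth at most $n^{1-\varepsilon}$
has size at least $n^{1+\delta}$.
\end{itemize}
Moreover, there is a constant $C$ such that the following holds.
\begin{itemize}
\item[(iii)] For the complete DAG on $v$ vertices, from its first vertex to its last,
and for $D\ge C\log^2v$, the smallest monotone circuit for reachability of depth at most $D$
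has size $v^2+v^3/D^2$ up to polylogarithmic factors.
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:Reach}]
Join a source to layer $0$ of the trellis, join layer $N$ to a sink,
and fix the variables of these $2K^\mu$ edges to 1.
Replace every value $t$ in the circuit with $1-t$.
Each gate $\varphi$ becomes the monotone gate $(t_1,t_2)\mapsto1-\varphi(1-t_1,1-t_2)$,
and the new circuit decides feasibility with the same size and depth.

For (i), take $N=K$ and choose $\mu$ with $3\mu/(\mu+2)>3-\varepsilon$.
Then $n=\Theta(K^{\mu+2})$.
For $\delta\le1/(3\mu+6)$ the depth is $O(K^{1/3})$,
so \eqref{eq:Second} gives $S\ge K^{3\mu}\ge n^{3-\varepsilon}$ for large $K$.

For (ii), take $\mu=1$ and $N=K^\alpha$ with $\alpha/(\alpha+2)>1-\varepsilon$.
Then $n=\Theta(K^{\alpha+2})$ and $n^{1-\varepsilon}=o(N)$.
By \eqref{eq:First}, $S\ge K^{\alpha+3}/(\log K)^{C_0}\ge n^{1+\delta}$
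for $\delta\le1/(2\alpha+4)$ and large $K$.

For (iii), the function depends on every edge, so $S=\Omega(v^2)$.
This is the claimed lower bound if $D>\sqrt v$.
Otherwise take $\mu=1$, $\alpha=2$, $N=\lceil D/c_0\rceil$, and $K=\lfloor(v-2)/(N+1)\rfloor$.
This trellis is a subgraph of the complete DAG, and $N\le K^2$ for large $v$.
Since $NK^3=\Theta(v^3/D^2)$, the lower bound follows from \eqref{eq:First}.
For the upper bound, split the vertices into $q=\Theta(\min(v,D/\log v))$
consecutive groups of nearly equal size.
Compute the transitive closure within each group by repeated squaring,
in total size $O((v^3/q^2)\log v)$ and depth $O(\log^2v)$.
Then find the vertices reachable from the source one group at a time,
in total size $O(v^2)$ and depth $O(q\log v)$.
\end{proof}

The bound in (iii) coincides with the work of the algorithm of \citet{spencer1997} on dense graphs.
Statement (ii) shows that the nearly linear work and $n^{1/2+o(1)}$ depth
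of \citet{jambulapati2019} cannot be attained by monotone circuits.

Theorem~\ref{thm:Main} also limits automatic parallelization.
\citet{valiant1983} turn an arithmetic circuit of size $s$ and degree $d$
into one of depth $O(\log^2(sd))$ and size $s^3d^{O(1)}$,
and their construction preserves monotonicity.
\emph{No monotone construction achieves polylogarithmic depth with size
$s^{3-\varepsilon}d^{O(1)}$ for a fixed $\varepsilon>0$.}
To see this, take $N=K$ and the polynomial that sums the products of the edge variables
over all paths of the trellis.
It has $d=K$ and $s=O(K^{\mu+2})$, and any circuit for it computes reachability.
By \eqref{eq:Second}, polylogarithmic depth requires size at least $K^{3\mu}$.
This exceeds $s^{3-\varepsilon}d^{O(1)}$ when $\mu$ is large.

\section{Conclusion}
\label{sec:Conclusion}
We determined the cost of parallelizing two labeling DPs, up to polylogarithmic factors.
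For threshold labeling with the zero-one loss,
a min-plus program must pay for every reduction of the depth below $K$
with a proportional increase in size (Theorem~\ref{thm:Threshold}).
A restriction on the loss, such as the convexity used by the IO algorithm,
is therefore necessary in that model.
For chain labeling with fixed memory and $N\le K^{O(1)}$,
the segment methods of Table~\ref{tab:Regimes} are optimal among all monotone circuits
(Theorem~\ref{thm:Main}), and this yields the optimal cubic form of
the transitive closure bottleneck for such circuits (Corollary~\ref{cor:Reach}).
We do not know whether Theorem~\ref{thm:Threshold} extends to arbitrary monotone gates,
and the bottleneck for unrestricted parallel algorithms remains open.

\appendix
\section{Matching Parallelization of the DP Algorithm}
\label{sec:Matching}
The following construction combines two standard tools:
boundary distance matrices, as in \citet{apostolico1990},
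and parallel prefix computation \citep{ladner1980}.
The latter forms all prefixes of a product of $q$ elements under an associative operation
with $O(q)$ operations in $O(\log q)$ rounds.

\begin{proposition}
\label{prop:Upper}
For integers $2\le r\le K\le N$, there is a min-plus program of size $O(NKr)$
and depth $O((K/r)\log^2N)$ that computes \eqref{eq:Threshold} for every matrix $M$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:Upper}]
Consider the grid on $\{0,\ldots,N\}\times[K]$ with edges $(j-1,k)\to(j,k)$ of length $M_{j,k}$
and $(j,k)\to(j,k+1)$ of length 0.
The value \eqref{eq:Threshold} is the distance from $(0,1)$ to $(N,K)$.
Infinite distances are known in advance and are omitted from all minima below.

Cut the grid into tiles of side at most $r$ that share their boundaries.
For each tile, compute all distances between its boundary vertices by recursion on its four quarters.
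A path splits into at most three pieces that each stay in one quarter,
so two min-plus products of $O(r)\times O(r)$ matrices combine the quarters.
The size per tile satisfies $s(r)=4s(r/2)+O(r^3)$ and is thus $O(r^3)$.
All tiles together take size $O(NKr)$ and depth $O(\log^2r)$.

The tiles with a common range of labels form a strip.
Process the $O(K/r)$ strips in increasing order of labels.
Suppose that the distances from $(0,1)$ to the vertices with the lowest label
of the current strip are known; for the first strip they are linear forms.
Let $d_t$ be the vector of distances to the last row of its $t$-th tile, with $d_0=0$.
A path enters a tile through its first row or its lowest label.
Hence $d_t=\min(d_{t-1}\otimes B_t,\,b_t)$, where $\otimes$ is the min-plus product,
$B_t$ is part of the distance matrix of the tile,
and $b_t$ is obtained from the known distances by one matrix--vector product.
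Two maps of this form compose to a map of the same form in size $O(r^3)$ and depth $O(\log r)$.
Parallel prefix computation thus gives all $d_t$ in size $O(Nr^2)$ and depth $O(\log^2N)$.
One more matrix--vector product per tile gives the distances
to the vertices with the highest label of the strip.
Summing over the strips proves the bounds.
\end{proof}

\end{document}
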